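\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\ap}{\hat{\pi}}
\newcommand{\ELBO}{\mathsf{ELBO}}
\newcommand{\CUBO}{\mathsf{CUBO}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MAD}{\operatorname{MAD}}

\title{Variational Posterior Error Bounds via Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational approximation is more useful when its error can be certified. Huggins, Kasprzak, Campbell, and Broderick obtained such a certificate: they bound the Wasserstein distance to the posterior using two variational objectives and either a polynomial or an exponential moment of the approximation. However, the exponential half of their theorem rests on the weighted Pinsker inequality of Bolley and Villani, which holds most of the difficulty. We give a self-contained proof of the whole theorem in less than a page. After a standard coupling, both halves follow from the same Cauchy--Schwarz estimate; the exponential half needs only the additional observation that $x\le e^{x/2}$. The hypotheses are unchanged, and the constant $3/2$ improves to $1$.
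\end{abstract}

\section{Introduction}

Variational inference replaces a Bayesian posterior by a distribution that is easier to work with \citep{Blei2017}. One would like to know how far apart the two are, using only expectations under tractable distributions. The main theorem of \citet[end of Section~4.1]{Huggins2020} answers this question. It converts the gap between an upper and a lower bound on the log evidence into two bounds on the Wasserstein distance, one for approximations with polynomial moments and one for approximations with exponential moments. Error bounds for means and uncertainties follow.

The two bounds have so far required very different amounts of work. The polynomial bound comes from a coupling and Cauchy--Schwarz. For the exponential bound, Huggins et al.\ pass from the R\'enyi $2$-divergence to the Kullback--Leibler (KL) divergence, and then quote a transportation--entropy inequality of \citet{Bolley2005}. A complete proof along that route includes a proof of a weighted Pinsker inequality.

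In this paper, we show that the detour is unnecessary: \emph{the estimate that proves the polynomial bound also proves the exponential bound}. We bound the transport cost by a constant plus an exponential, and choose the constant so that the second moment of the exponential cancels the growth of the $\chi^2$-divergence. The resulting proof (A) covers the full theorem, with a better constant; (B) uses no entropy inequality, no duality, and no comparison between divergences of different orders; and (C) quotes nothing beyond the Jensen and Cauchy--Schwarz inequalities. The simplification lies in the exponential half. For the polynomial half we keep the argument of Huggins et al.

Proofs are collected in Appendix~\ref{app:proofs}. Appendix~\ref{app:main} is the entire proof of the main theorem, and it uses no other result of this paper.

\section{Preliminaries}

We follow the notation of \citet{Huggins2020}.

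\textbf{Bayesian inference.}
The unnormalized posterior $\pi^*$ is a measure on $\mathbb{R}^d$ with total mass $M\in(0,\infty)$, the evidence. We write $\pi=\pi^*/M$ for the posterior and $\ap$ for its approximation.

\textbf{Variational objectives.}
For a distribution $\eta$, and for $\ap$ with $\pi\ll\ap$, the evidence lower bound and the $\chi$ upper bound \citep{Dieng2017} are\footnote{If $\pi^*\not\ll\eta$, then $\dee\pi^*/\dee\eta$ is the density of the absolutely continuous part. The ELBO may equal $-\infty$. The CUBO is the one used in the proofs and estimators of \citet{Huggins2020}; in the display in their Section~2, $-\log M$ should read $+\log M$.}
\[
\ELBO(\eta)=\int\log\frac{\dee\pi^*}{\dee\eta}\,\dee\eta,
\qquad
\CUBO_2(\ap)=\frac12\log\int\Big(\frac{\dee\pi^*}{\dee\ap}\Big)^2\dee\ap .
\]
The error bounds depend on them through the gap
\[
\mathrm{H}_2(\ap,\eta)=2\{\CUBO_2(\ap)-\ELBO(\eta)\}.
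\]

\textbf{Wasserstein distance.}
For $p\ge1$, $\W_p(\ap,\pi)^p$ is the infimum of $\int\|\theta-\theta'\|_2^p\,\gamma(\dee\theta,\dee\theta')$ over couplings $\gamma$ of $\ap$ and $\pi$.

\textbf{Moment constants.}
The scale of $\ap$ enters through two constants, either of which may be infinite:
\begin{align*}
C^{\mathrm{PI}}_p(\ap)&=2\inf_{\theta_0}\Big\{\int\|\theta-\theta_0\|_2^p\,\ap(\dee\theta)\Big\}^{1/p},\\
C^{\mathrm{EI}}_p(\ap)&=2\inf_{\theta_0,\,\epsilon>0}\Big[\frac1\epsilon\Big\{\frac32+\log\int e^{\epsilon\|\theta-\theta_0\|_2^p}\,\ap(\dee\theta)\Big\}\Big]^{1/p}.
\end{align*}

\subsection{Previous work on weighted Pinsker inequalities}

\textbf{Bounds through the KL divergence.}
For $\chi\ge0$ and $K=\KL(\mu\,|\,\nu)$, \citet[Theorem~2.1]{Bolley2005} prove
\begin{equation}\label{eq:BV}
\int\chi\,\dee|\mu-\nu|\le\Big(\frac32+\log\int e^{2\chi}\dee\nu\Big)\Big(\sqrt K+\frac K2\Big).
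\end{equation}
They split the space according to the size of $\dee\mu/\dee\nu$ and estimate the two parts by different arguments. Huggins et al.\ use the Wasserstein form, Corollary~2.3 of that paper. \citet[Corollary~3.24 in the arXiv version]{GozlanLeonard2007} obtain a variant from a dual criterion and a Bernstein estimate for the Laplace transform, and \citet{Gozlan2006} extends this approach. Their bounds involve Orlicz norms and have different constants. More recently, \citet[Lemma~4.1]{Bai2026} derive a one-sided variant from the variational inequality for entropy. \citet[Lemma~G.1]{Shkolnikov2026} give a short argument through the Hellinger distance, but their bound involves a moment under both measures, which here would include the unknown posterior.

\textbf{Bounds through R\'enyi divergences.}
\citet{BobkovDuggal2025} prove weighted Pinsker inequalities under polynomial moment conditions. Like the polynomial bound of Huggins et al., these grow exponentially with the R\'enyi divergence. The closest relative of our argument that we know is the change-of-measure lemma of \citet{Chewi2022}. It uses Cauchy--Schwarz to transfer a tail bound between two measures, after shifting the threshold by an amount that depends on their $2$-divergence. We apply this kind of shift directly to the transport cost. The coupling we use is classical \citep[Proposition~7.10]{Villani2003}.

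\section{Error bounds via Cauchy--Schwarz}

We begin with the main theorem of \citet{Huggins2020}. The last sentence of the statement is an addition.

\begin{theorem}\label{thm:main}
Suppose $\pi\ll\ap$. Let $p\ge1$, let $\eta$ be an arbitrary distribution, and write $H=\mathrm{H}_2(\ap,\eta)$. Then\footnote{We read a product with an infinite factor as $\infty$. The convention for $0\cdot\infty$ does not matter: $H=0$ forces $\pi=\ap$, and so does a zero moment constant, since $\ap$ is then a point mass.}
\begin{equation}\label{eq:poly}
\W_p(\ap,\pi)\le C^{\mathrm{PI}}_{2p}(\ap)\,(e^H-1)^{\frac1{2p}}
\end{equation}
and
\begin{equation}\label{eq:exp}
\W_p(\ap,\pi)\le C^{\mathrm{EI}}_{p}(\ap)\Big[H^{\frac1p}+(H/2)^{\frac1{2p}}\Big].
\end{equation}
Moreover, \eqref{eq:exp} still holds when $3/2$ is replaced by $1$ in the definition of $C^{\mathrm{EI}}_p$.
\end{theorem}

At first sight Cauchy--Schwarz is too weak for \eqref{eq:exp}. Applied to $\int g\,\dee|\pi-\ap|$, it produces the factor $(e^H-1)^{1/2}$, whereas we need linear growth in $H$. The remedy is to apply it only to a small remainder. If the cost $\varphi$ satisfies $\int e^\varphi\dee\ap=e^L$, then
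\[
\varphi\le(L+H)+e^{(\varphi-L-H)/2}.
\]
The last term has $L^2(\ap)$ norm $e^{-H/2}$, which cancels the exponential growth. The constant term is harmless because $|\pi-\ap|$ has mass at most $2$, and mass $O(\sqrt H)$ when $H$ is small.

\begin{remark}
Before its last simplification, the proof gives
\[
\W_p(\ap,\pi)^p\le\frac{2^{p-1}}{\epsilon}\Big[(L+H)\min\big\{2,\sqrt{e^H-1}\big\}+\sqrt{1-e^{-H}}\Big],
\qquad L=\log\int e^{\epsilon\|\theta-\theta_0\|_2^p}\,\ap(\dee\theta).
\]
This bound needs the same inputs as \eqref{eq:exp}. For large $L$ and $H$ it grows like their sum rather than their product.
\end{remark}

To turn Theorem~\ref{thm:main} into guarantees for posterior summaries, \citet[Section~3]{Huggins2020} compare means $m$, covariances $\Sigma$, marginal standard deviations $\sigma_i$, and mean absolute deviations about the mean $\MAD_i$. We include this step for completeness, with the usual coupling proof. Their covariance bound is $2\delta(S+\delta)$, slightly larger than the one below.

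\begin{proposition}\label{prop:summaries}
Assume the summaries in question exist. If $\W_1(\ap,\pi)\le\delta$, then
\[
\|m_{\ap}-m_\pi\|_2\le\delta,\qquad\max_i|\MAD_{\ap,i}-\MAD_{\pi,i}|\le2\delta.
\]
If $\W_2(\ap,\pi)\le\delta$, then the same bounds hold and, with $S^2=\min\{\|\Sigma_{\ap}\|_2,\|\Sigma_\pi\|_2\}$,
\[
\max_i|\sigma_{\ap,i}-\sigma_{\pi,i}|\le\delta,\qquad\|\Sigma_{\ap}-\Sigma_\pi\|_2\le\delta(2S+\delta).
\]
\end{proposition}

\section{Conclusion}

The gap between the CUBO and the ELBO controls a second moment, and a second-moment argument suffices for both error bounds. Although the KL divergence plays no part in that argument, the same idea applies to it. Appendix~\ref{app:KL} shows that letting the shift depend on the density recovers, and sharpens, the Bolley--Villani inequality that we bypassed.

\appendix

\section{A transportation--entropy inequality}\label{app:KL}

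Huggins et al.\ also record a version of \eqref{eq:exp} with $\KL(\pi\,|\,\ap)=\int\log(\dee\pi/\dee\ap)\,\dee\pi$ in place of $H$. It is the result they quote from \citet[Corollary~2.3]{Bolley2005}. We do not need it for Theorem~\ref{thm:main}, but our method proves it too.

\begin{proposition}\label{prop:KL}
Let $\mu\ll\nu$ be probability measures with $K=\KL(\mu\,|\,\nu)<\infty$. If $\varphi\ge0$ is measurable and $L=\log\int e^\varphi\dee\nu<\infty$, then
\begin{equation}\label{eq:KLTV}
\int\varphi\,\dee|\mu-\nu|\le(1+L)\sqrt{2K}+K.
\end{equation}
Consequently, on $\mathbb{R}^d$ and for every $p\ge1$,
\begin{equation}\label{eq:KLW}
\W_p(\nu,\mu)\le C^{\mathrm{EI}}_p(\nu)\Big[(K/2)^{\frac1p}+(K/2)^{\frac1{2p}}\Big],
\end{equation}
even with $1$ in place of $3/2$ in $C^{\mathrm{EI}}_p$.
\end{proposition}

Taking $\varphi=2\chi$ shows that \eqref{eq:KLTV} implies \eqref{eq:BV}.

\section{Proofs}\label{app:proofs}

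\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume $\pi\ne\ap$ and $H<\infty$. Write $\E$ for expectation under $\ap$, and set $f=\dee\pi/\dee\ap$ and $u=|f-1|$. Then $\E u\le\E(f+1)=2$. Jensen's inequality gives $\ELBO(\eta)\le\log M$, so $H\ge\log\E f^2$, that is, $\E u^2\le e^H-1$. By Cauchy--Schwarz, every measurable $g\ge0$ satisfies
\begin{equation}\label{eq:CS}
\E(gu)\le\sqrt{(e^H-1)\,\E g^2}.
\end{equation}

Couple $\ap$ and $\pi$ by leaving their common part $\min(f,1)\,\ap$ in place and pairing the remainders independently. The remainders $\rho=(1-f)_+\ap$ and $\rho'=(f-1)_+\ap$ have the same mass $a>0$, and the pairing is $\rho\otimes\rho'/a$. Fix $\theta_0$ and let $r(\theta)=\|\theta-\theta_0\|_2$. Since $\|\theta-\theta'\|_2^p\le2^{p-1}\{r(\theta)^p+r(\theta')^p\}$ and $\rho+\rho'=u\,\ap$,
\begin{equation}\label{eq:coupling}
\W_p(\ap,\pi)^p\le2^{p-1}\,\E(r^pu).
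\end{equation}

\paragraph{The polynomial bound.}
Use \eqref{eq:CS} with $g=r^p$ in \eqref{eq:coupling}. Taking $p$th roots and the infimum over $\theta_0$ gives \eqref{eq:poly}.

\paragraph{The exponential bound.}
First,
\begin{equation}\label{eq:mass}
\E u\le2H+\sqrt{2H}.
\end{equation}
For $H\ge1$ this holds because $\E u\le2$. For $H\le1$ it follows from \eqref{eq:CS} with $g=1$, because then $e^H-1\le2H$.

Now fix $\epsilon>0$ such that $L=\log\E e^{\epsilon r^p}\ge0$ is finite, and take $g=e^{(\epsilon r^p-L-H)/2}$. Then $\E g^2=e^{-H}$. Also $\epsilon r^p\le L+H+g$, since $x\le e^{x/2}$ for all real $x$. Hence \eqref{eq:CS} gives
\begin{align*}
\epsilon\,\E(r^pu)&\le(L+H)\,\E u+\sqrt{1-e^{-H}}\\
&\le L\,\E u+2H+\sqrt H\\
&\le(1+L)\big(2H+\sqrt{2H}\big).
\end{align*}
The second line uses $\E u\le2$ and $1-e^{-H}\le H$, and the third uses \eqref{eq:mass}. By \eqref{eq:coupling},
\[
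\W_p(\ap,\pi)^p\le2^p\,\frac{1+L}{\epsilon}\,\big(H+\sqrt{H/2}\big).
\]
Take $p$th roots, use $(s+t)^{1/p}\le s^{1/p}+t^{1/p}$, and take the infimum over $\theta_0$ and $\epsilon$. This is \eqref{eq:exp} with $1$ in place of $3/2$. \qed

\subsection{Proof of Proposition~\ref{prop:summaries}}

Let $(X,Y)$ be any coupling of $\ap$ and $\pi$, and let $Z=X-Y$. The triangle inequality gives
\[
\|m_{\ap}-m_\pi\|_2\le\E\|Z\|_2,\qquad
|\MAD_{\ap,i}-\MAD_{\pi,i}|\le\E|Z_i-\E Z_i|\le2\,\E\|Z\|_2 .
\]
For a unit vector $v$, let $s_v$ and $t_v$ be the standard deviations of $v^\top X$ and $v^\top Y$. The triangle inequality in $L^2$ gives
\[
|s_v-t_v|\le\operatorname{Var}(v^\top Z)^{1/2}\le(\E\|Z\|_2^2)^{1/2}.
\]
Taking infima over couplings, and recalling that $\W_1\le\W_2$, proves the bounds on means, mean absolute deviations, and standard deviations. Finally, $\min(s_v,t_v)\le S$, so
\[
|v^\top(\Sigma_{\ap}-\Sigma_\pi)v|=|s_v-t_v|\,\{2\min(s_v,t_v)+|s_v-t_v|\}\le\delta(2S+\delta).
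\]
The supremum of the left side over $v$ is $\|\Sigma_{\ap}-\Sigma_\pi\|_2$. \qed

\subsection{Proof of Proposition~\ref{prop:KL}}

Write $\E$ for expectation under $\nu$, and set
\[
f=\frac{\dee\mu}{\dee\nu},\qquad u=|f-1|,\qquad w=1+\frac{f-1}{3},\qquad h=f\log f-f+1\ge0.
\]
Then $\E w=1$ and $\E h=K$. We claim that, pointwise,
\begin{equation}\label{eq:scalar}
u^2/w\le2h\qquad\text{and}\qquad u\log w\le h.
\end{equation}
The first inequality is familiar from proofs of Pinsker's inequality (\citealp[Lemma~2.5]{Tsybakov2009}; see also \citealp[Chapter~22]{Villani2009}). It follows by applying Jensen's inequality to Taylor's formula
\[
2h=u^2\int_0^1\frac{2(1-s)}{1+s(f-1)}\,\dee s,
\]
because the density $2(1-s)$ has mean $1/3$. The second inequality is clear when $f\le1$. When $f>1$, the map $y\mapsto\log\{1+ue^y\}$ is convex and $\int_0^1\log s\,\dee s=-1$, so
\[
h=u\int_0^1\log(1+su)\,\dee s\ge u\log(1+u/e)\ge u\log w.
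\]

By Cauchy--Schwarz and \eqref{eq:scalar}, $\E(gu)\le\sqrt{2K}$ whenever $\E(g^2w)=1$. This applies both to the constant $1$ and to $g=e^{(\varphi-L-\log w)/2}$. As before, $x\le e^{x/2}$ gives $\varphi\le L+\log w+g$. Therefore
\[
\E(\varphi u)\le L\,\E u+\E h+\E(gu)\le(1+L)\sqrt{2K}+K,
\]
which is \eqref{eq:KLTV}. The right side is at most $2(1+L)(K/2+\sqrt{K/2})$. To obtain \eqref{eq:KLW}, put $\varphi=\epsilon r^p$, apply the coupling bound \eqref{eq:coupling} to $\nu$ and $\mu$, and take $p$th roots and infima as in Appendix~\ref{app:main}. \qed

\end{document}
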